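# Dynamic Spectrum Management: Short Proofs of Hardness and Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider several users who share a frequency band and choose their power spectra, within individual budgets, to maximize a concave nondecreasing utility of their rates. Luo and Zhang (2008) showed that this problem is NP-hard, and that its duality gap is zero for a continuum of frequencies and asymptotically zero for many tones. We derive the duality theorem from one separating hyperplane and the additivity of variance, using neither the Lyapunov theorem nor the Shapley–Folkman lemma. The discrete gap tends to zero for any tone-independent rate function with a finite continuous optimum. It also does so for frequency selective Gaussian channels, if the utility is continuous and the noise satisfies a mild condition, such as a positive lower bound. When the utility is defined only on an orthant, each user is assumed able to obtain a positive rate. We also give a short proof that sum-rate maximization is strongly NP-hard for every fixed number of tones.

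**Keywords:** Spectrum management, duality gap, randomization, complexity

## I. Introduction

In a wireless or DSL system, the signal of one user is interference for the others. The choice of transmit spectra is therefore a nonconvex problem. Lagrangian relaxation splits it into one subproblem per tone, and the usefulness of this relaxation depends on the size of the duality gap.

Yu and Lui [11] explained why the gap should be negligible: dividing a band finely imitates time sharing. Luo and Zhang [8] made this a theorem. They obtained a zero gap for the continuous problem from Lyapunov's convexity theorem. They then transferred it to a subsequence of the discrete problems, approximating measurable sets by intervals and the endpoints of these intervals by rationals. In [9] they obtained an $O(1/\sqrt N)$ estimate for $N$ tones, again through Lyapunov's theorem.

Other routes are known for parts of this result. Zhao and Pottie [12] treat the continuous weighted sum-rate problem by a convex reformulation. Kalogerias and Pougkakiotis [5] treat general continuous problems by Uhl's weak form of Lyapunov's theorem. For discrete problems the standard tool, since Aubin and Ekeland [1], is the Shapley–Folkman lemma. Bi and Tang [2] refine it and apply it to sum-rate maximization.

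In this paper we prove the continuous and the discrete duality results of [8] (Theorem 7, Corollary 1 and Theorem 8 there) by one argument. The dual value is the best value of a time-sharing mixture that satisfies the constraints *strictly*. Let each small piece of the band draw one member of the mixture independently. The resulting rates and powers have the right mean and a small variance, so some draw still satisfies the constraints.

Both ingredients are known, and both are proved below. The link between duality and convexification is classical; see [6]. The variance argument goes back to Cassels [4]. The closest use of it is by Bonnans, Liu, Oudjane, Pfeiffer and Wan [3], who consider a smooth objective, bounded contributions and no coupling constraints. Our contribution is to show that these two facts suffice here. Strict inequalities remove the need for exact convexity. No measurable set has to be approximated by a grid. Finally, one substitution controls the unbounded powers in the frequency selective case.

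We also shorten the other main result of [8], the strong NP-hardness of sum-rate maximization (Theorem 1 there). The only outside results used in this paper are the separation theorem in finite dimensions and the NP-completeness of independent set and 3-colorability.

## II. Problem Formulation

There are $K$ users, with power budgets $P=(P_1,\dots,P_K)>0$. Inequalities between vectors, including strict ones, hold in every coordinate, and $|\cdot|$ is the Euclidean norm.

In the *continuous* model, a power vector $x\in\mathbb R_+^K$ at frequency $f\in[0,1]$ gives a rate vector $R(x,f)\in\mathbb R_+^K$. An *allocation* is a map $s:[0,1]\to\mathbb R_+^K$ for which $f\mapsto(R(s(f),f),s(f))$ is Lebesgue integrable. We assume that $s=0$ is an allocation. The *outcome* of $s$ is its vector of total rates and powers,
$$z(s)=(r(s),p(s))=\int_0^1\big(R(s(f),f),\,s(f)\big)\,df .$$

In the *discrete* model, tone $n$ has a rate function $R^n:\mathbb R_+^K\to\mathbb R_+^K$. An allocation is a list $s=(s^1,\dots,s^N)$ of power vectors, and
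$$z(s)=(r(s),p(s))=\frac1N\sum_{n=1}^N\big(R^n(s^n),\,s^n\big).$$

The system utility $H:U\to\mathbb R$ is concave and nondecreasing in each argument. The dual in [8] is written for $U=\mathbb R^K$. We also allow $U$ to be the closed or open positive orthant. In that case we assume that each user has a positive rate under some allocation, within budget or not. The usual utilities $H_1,H_2,H_3,H_4$ are the arithmetic mean, geometric mean, harmonic mean and minimum of the rates. All four are continuous on $\mathbb R_+^K$.

In either model, the spectrum management problem is
$$P^*=\sup\{H(u):\ u\in U,\ s\text{ an allocation},\ u\le r(s),\ p(s)\le P\}.\tag{1}$$
We write $P_N^*$ for $N$ tones and $P_\infty^*$ for the continuous model.

### Gaussian rates

When interference is treated as noise,
$$R_k^n(x)=\ln\big(1+\gamma_k^n(x)\big),\qquad \gamma_k^n(x)=\frac{x_k}{\sigma_k^n+\sum_{j\ne k}\alpha_{kj}^nx_j},\tag{2}$$
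with noise powers $\sigma_k^n>0$ and crosstalk coefficients $\alpha_{kj}^n\ge0$. The continuous version uses measurable functions $\sigma_k(f)>0$ and $\alpha_{kj}(f)\ge0$. These rates satisfy all the assumptions above.

## III. Complexity for a Fixed Number of Tones

The following result consists of Theorem 1 of [8] and the hardness assertions of its Theorems 2, 4 and 5.

**Theorem 1:** *Consider the discrete problem (1) with rates (2), where $K$ is part of the input. For $H_1$ it is strongly NP-hard for every fixed $N\ge1$. For every fixed $N\ge3$, it is strongly NP-hard for $H_3$ and $H_4$, and NP-hard for $H_2$.*

The reason is as follows. If two users have crosstalk $M$ in both directions, they cannot both have $\gamma>1/M$ on the same tone, since each would need more power than the other. So the users above this threshold form an independent set, and the remaining users contribute almost nothing.

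The graph encoding is that of [8], where a similar threshold is used for the three fairness utilities. Applied to the sum-rate, it removes the second derivative computation, the reduction to 0–1 solutions and the graph product of the original proof. The complete argument is in Appendix A.

## IV. Duality

The Lagrangian dual of (1) is $D^*=\inf_{\lambda,\mu\ge0}g(\lambda,\mu)$, where
$$g(\lambda,\mu)=\sup_{u\in U,\ s}\Big\{H(u)+\lambda^{\mathrm T}(r(s)-u)+\mu^{\mathrm T}(P-p(s))\Big\}.\tag{3}$$
We write $D_N^*$ and $D_\infty^*$ in the two models. Clearly $P^*\le D^*$.

A *mixture* is a finite convex combination of outcomes,
$$(r,p)=\sum_{j=1}^m\theta_j\,z(s^{(j)}).\tag{4}$$
A triple $(u,r,p)$ is *strict* if $(r,p)$ is a mixture, $u\in U$, $u<r$ and $p<P$.

**Lemma 1:** *In either model, $D^*$ is the supremum of $H(u)$ over all strict triples.*

*Proof.* Strict triples exist. If $U=\mathbb R^K$, use the zero allocation. Otherwise mix the zero allocation with allocations that give each user a positive rate, putting small weights on the latter.

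Let $V$ be the supremum. The expression in (3) is affine in the outcome, so allowing mixtures does not change $g$. Hence $D^*\ge V$, and we may assume that $V$ is finite. The convex set
$$\{(t,a,b):\ t\le H(u),\ a\le r-u,\ b\le P-p\ \text{ for some }u\in U\text{ and some mixture }(r,p)\}$$
is disjoint from $\{t>V,\ a>0,\ b>0\}$. Two disjoint nonempty convex sets in Euclidean space can be separated by a hyperplane [10, Theorem 11.3]. Thus there is a nonzero $(\tau,\lambda,\mu)\ge0$ with
$$\tau H(u)+\lambda^{\mathrm T}(r-u)+\mu^{\mathrm T}(P-p)\le\tau V$$
for all $u\in U$ and all mixtures. Substituting a strict triple rules out $\tau=0$. Therefore $g(\lambda/\tau,\mu/\tau)\le V$. ∎

Now divide the band into $N$ pieces. These are the tones in the discrete model, and consecutive intervals $I_1,\dots,I_N$ of length $1/N$ in the continuous model. Let $z^n(s)$ be the contribution of piece $n$, so that $z(s)=\sum_n z^n(s)$.

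**Lemma 2:** *Suppose that the mixture (4) satisfies $|z^n(s^{(j)})|\le b_n$ for all $j$ and $n$. Then some allocation $s$ satisfies*
$$|z(s)-(r,p)|^2\le\sum_n b_n^2\le\Big(\max_n b_n\Big)\sum_n b_n .$$

*Proof.* Independently on each piece, let $s$ agree with $s^{(j)}$ with probability $\theta_j$. Each draw is an allocation, and $\mathbb E\,z(s)=(r,p)$. Variances of independent vectors add, so
$$\mathbb E\,|z(s)-(r,p)|^2=\sum_n\mathbb E\,|z^n(s)-\mathbb E\,z^n(s)|^2\le\sum_n b_n^2 .$$
Some draw does no worse than the average. ∎

### A. Strong duality for the continuous model

**Theorem 2:** *Under the assumptions of Section II, $P_\infty^*=D_\infty^*$. In particular, $P_\infty^*$ is a concave function of the budget vector $P>0$.*

*Proof.* Fix a strict triple $(u,r,p)$ with mixture (4), and put
$$b_n=\int_{I_n}w(f)\,df,\qquad w(f)=\max_j\big|\big(R(s^{(j)}(f),f),\,s^{(j)}(f)\big)\big| .$$
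Since $w$ is integrable, $\sum_n b_n$ is a finite constant and $\max_n b_n\to0$ as $N\to\infty$. By Lemma 2 there are outcomes arbitrarily close to $(r,p)$. One of them has $r(s)>u$ and $p(s)<P$, so $P_\infty^*\ge H(u)$. Lemma 1 now gives $P_\infty^*\ge D_\infty^*$. Concavity follows because $D_\infty^*$ is an infimum of affine functions of $P$. ∎

### B. Asymptotic strong duality

For Gaussian rates, we allow the coefficients in (2) to depend on $N$. Put $c_n=\max_k\ln(1+1/\sigma_k^n)$. This is the largest rate that a lone user obtains on tone $n$ with unit power. We shall require that these rates have a bounded average and that no single tone dominates:
$$\frac1N\sum_{n=1}^Nc_n\le C\ \text{ for all }N,\qquad\quad \frac1N\max_n c_n\to0 .\tag{5}$$

Condition (5) holds whenever the noise powers have a common positive lower bound. It also holds when $\sigma_k^n$ is the average over $I_n$ of any integrable noise density $\sigma_k$ with $\int_0^1\ln(1+1/\sigma_k)\,df<\infty$. Indeed, Jensen's inequality then gives $c_n/N\le\int_{I_n}\max_k\ln(1+1/\sigma_k)\,df$. Nothing is required of the crosstalk.

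**Theorem 3:** *Under the assumptions of Section II, $\lim_{N\to\infty}(D_N^*-P_N^*)=0$ in each of the following cases.*

*(a) All tones and frequencies have the same rate function $R:\mathbb R_+^K\to\mathbb R_+^K$, and $P_\infty^*$ is finite.*

*(b) The rates are given by (2), condition (5) holds, and $H$ is defined and continuous on $\mathbb R_+^K$.*

Part (a) is Theorem 8 of [8], whose rate function has no frequency argument, with a limit in place of the limit inferior. The finiteness of $P_\infty^*$ is implicit there, since the proof starts from an optimal solution with finite rates. Part (b) covers the frequency selective channels for which that theorem is intended. Appendix B shows that neither the finiteness nor (5) can simply be omitted.

*Proof of (a).* For every $N$, and also in the continuous model,
$$\sup_s\{\lambda^{\mathrm T}r(s)-\mu^{\mathrm T}p(s)\}=\sup_{x\ge0}\{\lambda^{\mathrm T}R(x)-\mu^{\mathrm T}x\}.$$
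Hence $D_N^*=D_1^*=D_\infty^*$, which is finite by Theorem 2.

Fix a strict triple $(u,r,p)$ for one tone, with $(r,p)=\sum_j\theta_j(R(x^{(j)}),x^{(j)})$. Repeating each $x^{(j)}$ on all $N$ tones gives the same mixture. Lemma 2 applies with $b_n=B/N$, where $B=\max_j|(R(x^{(j)}),x^{(j)})|$, and gives an outcome within $B/\sqrt N$ of $(r,p)$. So $P_N^*\ge H(u)$ for all large $N$. By Lemma 1, $P_N^*\to D_1^*$. ∎

*Proof of (b).* Here the mixture changes with $N$, so we first bound its powers. Fix $\varepsilon>0$. For a power vector $x$, define
$$x_k'=\frac{x_k}{1+\varepsilon+\varepsilon x_k},\qquad\text{so that}\qquad x_k'\le\frac1\varepsilon,\quad x_k'\le\frac{x_k}{1+\varepsilon}.$$
This substitution does not increase any interference, and it divides the signal of user $k$ by $1+\varepsilon(1+x_k)$. That gives the first inequality below. The second follows from $1+x_k/\sigma\le(1+x_k)(1+1/\sigma)$:
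$$R_k^n(x')\ge R_k^n(x)-\varepsilon(1+x_k),\qquad\quad R_k^n(x)\le x_k+c_n .\tag{6}$$

Let $\rho=\max_kP_k$, and take any strict triple $(u,r,p)$ for $N$ tones. By (5) and (6), $r$ lies in the box $Q=[0,\rho+C]^K$. Apply the substitution on every tone of every allocation in the mixture. The new mixture $(r',p')$ satisfies
$$r_k'\ge r_k-\varepsilon(1+\rho),\qquad p'\le P/(1+\varepsilon).$$

By (6), Lemma 2 applies to $(r',p')$ with $b_n=K(2/\varepsilon+c_n)/N$. These numbers do not depend on the triple. By (5), their sum is bounded and their maximum tends to zero. Hence, for all $N$ beyond a threshold independent of the triple, some allocation $s$ satisfies
$$r_k(s)\ge r_k-\varepsilon(2+\rho)\ \text{ for all }k,\qquad p(s)\le P .$$

Let $\omega$ be the modulus of continuity of $H$ on $Q$ in the maximum norm. The coordinatewise minimum $\tilde u$ of $r$ and $r(s)$ lies in $Q$, and $(\tilde u,s)$ is feasible in (1). Therefore
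$$P_N^*\ge H(\tilde u)\ge H(r)-\omega\big(\varepsilon(2+\rho)\big)\ge H(u)-\omega\big(\varepsilon(2+\rho)\big).$$
By Lemma 1, $0\le D_N^*-P_N^*\le\omega(\varepsilon(2+\rho))$ for all large $N$. Let $\varepsilon\to0$. ∎

## V. Discussions

The Lyapunov theorem shows that every mixture is exactly an outcome. The Shapley–Folkman lemma shows that a mixture can be rewritten so that at most $2K$ tones use time sharing. The duality theorem needs less than either: it is enough that a mixture be close to an outcome, and Lemma 2 gives this in both models. The argument does not require optimal allocations to exist or the channel to be continuous in frequency.

We have not tried to match the convergence rates in [2] and [9], for which the stronger tools remain useful. Nor have we revisited the two-user hardness theorem or the polynomially solvable cases of [8]. The min-rate problem with two tones, which Theorem 1 does not cover, was shown to be strongly NP-hard by Liu [7].

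## Appendix A: Proof of Theorem 1

Let $G$ be a graph on the $K$ users, and let $q\le N$ and $M$ be positive integers. Put $\alpha_{kj}^n=M$ if $k$ and $j$ are adjacent, and $\alpha_{kj}^n=0$ otherwise. Put $\sigma_k^n=1$ for $n\le q$ and $\sigma_k^n=M$ for $n>q$. Take $P_k=1/N$, so that the budgets read $\sum_n s_k^n\le1$.

For a feasible allocation, let $V^n=\{k:\gamma_k^n(s^n)>1/M\}$. This set is empty for $n>q$. It is always independent, because $k\in V^n$ implies $s_k^n>s_j^n$ for every neighbor $j$ of $k$. On tone $n$, a user in $V^n$ has rate at most $\ln2$, and any other user has rate at most $1/M$.

*Sum-rate.* Take $q=1$ and $M=2NK$, and let $a$ be the independence number of $G$. Then
$$a\ln2\le NK\,P_N^*\le a\ln2+\tfrac12 .$$
For the lower bound, give unit power on tone 1 to a largest independent set. For the upper bound, add the $NK$ rate bounds above. Since $\ln2-\frac12>0.19$, comparing $NK\,P_N^*$ with a suitable multiple of $0.1$ decides whether $a$ is at least a given integer. All numerators and denominators are polynomially bounded in $K$, so the problem is strongly NP-hard.

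*The other utilities.* Take $q=3$. If $G$ is 3-colorable, give each user unit power on the tone of its color. All rates, and hence all three utilities, then equal $(\ln2)/N$.

If $G$ is not 3-colorable, every feasible allocation leaves some user outside $V^1\cup V^2\cup V^3$. That user has rate at most $1/M$, and all rates are at most 1. Hence
$$H_4\le H_3\le K/M,\qquad H_2\le M^{-1/K}.$$
Choose $M=2NK$ for $H_3$ and $H_4$, and $M=(2N)^K$ for $H_2$. The optimum is then at most $1/(2N)$, so the threshold $0.6/N$ decides 3-colorability. The first choice of $M$ is polynomial in $K$, and the second has $O(K)$ bits. ∎

## Appendix B: The Hypotheses of Theorems 2 and 3

*Finiteness.* Let $K=1$, $P=1$, $H(u)=u$ and $R(x)=x^2$. Then $P_N^*=N$ and $D_N^*=\infty$ for every $N$.

*Positive rates when $U$ is an orthant.* Let $H(u)=\sqrt{u_1u_2}$ on $\mathbb R_+^2$ and $R(x)=(x_1^2,0)$. Then $P^*=0$. In (3), the supremum over $s$ is infinite if $\lambda_1>0$, and the supremum over $u$ is infinite if $\lambda_1=0$. So $D^*=\infty$.

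*The noise condition.* Measurability of the channel is not enough when it is sampled at the points $n/N$. Take two users with unit budgets, unit crosstalk and utility $H_4$. Let both have noise $e^{-m^3}$ at $f=1/m$ for $m=1,2,\dots$, and noise 1 elsewhere.

Mix equally the two allocations in which one user puts unit power on tone 1 and nothing else is transmitted. Lemma 1 gives $D_N^*\ge N^2/2$. In any single allocation, however, a user $k$ with the smaller power on tone 1 gets at most $\ln2$ there. On each tone $n\ge2$, this user gets at most $s_k^n+(N/n)^3$. Hence
$$P_N^*\le2+N^2\sum_{n\ge2}n^{-3}\le2+N^2/4,$$
and the gap tends to infinity.
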